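# ON SEARCHING THE WEIGHTS OF MULTI-CRITERION MATHEMATICAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A program with $p$ concave criteria and a continuous, increasing, quasiconcave utility function can be solved by maximizing a suitably weighted sum of the criteria. For $p=2$, Geoffrion proved that the utility $H(\alpha)$ obtained from the weights $\alpha$ is unimodal, so that the right weights can be sought by comparisons alone. We extend this theorem to every $p$. The upper level sets of $H$ are always connected, and indeed acyclic, although for $p\ge3$ finitely many comparisons cannot in general locate the best weights.

Suppose, however, that the optimal weighted sum is a smooth and strongly convex function of $\alpha$, that the best weights are bounded away from zero, and that utility rises strictly when all criteria rise. Then $O(\log^{p-1}(1/\delta))$ sub-problems and comparisons locate the best weights to within $\delta$. No payoff is read, and the utility function need not be smooth. On the same class of programs, every deterministic search that observes only $H$ needs $\Omega\big((\log(1/\delta)/\log\log(1/\delta))^{p-1}\big)$ sub-problems. The constants depend on $p$ and on the bounds assumed.

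---

The subject of this paper is the program

$$\underset{x\in X}{\text{Maximize}}\quad h(f_1(x),\dots,f_p(x)),\tag{1}$$

in which $X$ is convex, the $f_i$ are concave, and the ordinal utility function $h$ is quasiconcave and increasing (non-decreasing in each argument). To each $\alpha$ in the unit simplex $\Delta$ there corresponds a sub-problem

$$\underset{x\in X}{\text{Maximize}}\quad \alpha_1f_1(x)+\dots+\alpha_pf_p(x).\tag{$P\alpha$}$$

Let $H(\alpha)$ be the greatest utility of an optimal solution of $(P\alpha)$. For $p=2$, Geoffrion [3, Theorems 1 and 3] showed that (1) reduces to maximizing $H$, and that utility is quasiconcave along any choice of optimal solutions. One strict comparison therefore eliminates an interval of weights. If $H$ has no flat pieces, Fibonacci search [8] finds the best weight to within $\delta$ in $O(\log(1/\delta))$ steps.

We determine what becomes of this for arbitrary $p$. Theorem 1 generalizes the unimodality, and Theorem 2 shows that the elimination rule has no finite counterpart when $p\ge3$. Our main results are Theorems 3 and 4. Under the three further assumptions named in the abstract, a search by comparisons succeeds in $O(\log^{p-1}(1/\delta))$ steps, and no deterministic search has a smaller exponent.

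### Motivation

An attraction of Geoffrion's theorem is that the search needs to know so little. One sets the weights, has the sub-problem solved, and learns whether the outcome is preferred to an earlier one. This may be all that can be done when the weights are prices quoted to a division whose plans are private, or controls on a solver whose output is judged only as a whole.

The established methods for more criteria use more information. Interactive procedures such as [4] and [14] work with payoff vectors and trade-offs. The recent method of Halbey, Welzel and Pokutta [6], applied to a concave Lipschitz utility of linear criteria, needs only $O(\log(1/\epsilon))$ sub-problems for accuracy $\epsilon$ at fixed $p$, but it reads payoffs and supergradients. Logarithmic bounds for comparisons alone are available for smooth, strongly concave objectives [7], and $H$ need not be one. Functions that become concave after an unknown change of variables are treated in [2] by gradient methods, with bounds polynomial in $1/\epsilon$ in the nonsmooth case.

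The difficulty is that a kink in $h$ gives $H$ a narrow ridge, which may bend at every scale. We know of no earlier polylogarithmic bound for a search on $H$ alone when $p\ge3$ and $h$ is a general quasiconcave function.

## DEVELOPMENT

Throughout, $p\ge2$, the set $X$ is non-empty, compact and convex, and the $f_i$ are continuous and concave. The function $h$ is continuous, increasing and quasiconcave on all of $\mathbb R^p$. (In [3], quasiconcavity is needed only on the convex hull of the efficient payoffs.) The optimal value of $(P\alpha)$ is $\varphi(\alpha)$, and its solution set is $X^*(\alpha)$. A weight is *interior* if all its components are positive.

Put $d=p-1$. Let $\mathbf 1$ be the vector of ones, $V$ its orthogonal complement, and $P$ the orthogonal projection onto $V$. The Euclidean norm is written $|\cdot|$. Define

$$s(y)=\min_{\alpha\in\Delta}\,\big(\varphi(\alpha)-\alpha\cdot y\big).$$

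This function is concave and 1-Lipschitz, and $s(y+t\mathbf 1)=s(y)-t$. The vectors $y$ satisfying $y\le f(x)$ for some $x\in X$ form a closed convex set, which by separation is $\{y:s(y)\ge0\}$. For $z\in V$ put

$$Y(z)=z+s(z)\mathbf 1,\qquad G(z)=h(Y(z)).$$

Thus $Y(Py)=y+s(y)\mathbf 1$. We say that $\alpha$ *supports* $z$ if $\alpha\cdot Y(z)=\varphi(\alpha)$, that is, if $\alpha$ attains the minimum defining $s(z)$.

Describing the frontier by quantities rather than by prices is an old device [10, 11], and the first lemma is not claimed as new.

**Lemma 1:** $G$ is quasiconcave, and $H(\alpha)=\max\{G(z):\alpha\text{ supports }z\}$. The maximum of $H$ is the optimal value of (1).

**Proof:** Concavity of $s$ gives $Y((1-t)z+tz')\ge(1-t)Y(z)+tY(z')$ for $0\le t\le1$, so $G$ is quasiconcave.

If $x\in X^*(\alpha)$, then $s(f(x))=0$. Hence $Y(Pf(x))=f(x)$, and $\alpha$ supports $Pf(x)$. Conversely, let $\alpha$ support $z$, and choose $x$ with $f(x)\ge Y(z)$. Then $x\in X^*(\alpha)$ and $h(f(x))\ge G(z)$.

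Finally, $h(f(x))\le G(Pf(x))$ for all $x\in X$, and every $z$ has a supporting weight. ∎

### The shape of $H(\alpha)$

A compact set is *acyclic* if it has the Čech cohomology of a point. Such a set is connected.

**Theorem 1:**

A. If $x\in X^*(\alpha)$ is not optimal in (1), there is a non-zero $v\in V$ such that $h(f(x'))\le h(f(x))$ whenever $t>0$, $\alpha+tv\in\Delta$ and $x'\in X^*(\alpha+tv)$.

B. Every non-empty set $U=\{\alpha\in\Delta:H(\alpha)\ge c\}$ is compact and acyclic.

For $p=2$, part A says that on one side or the other of each weight no better solution is found. This is the conclusion of [3, Theorem 3].

**Proof:** For A, put $y=f(x)$. The set $\{y':h(y')>h(y)\}$ is non-empty, open, convex, and closed under addition of non-negative vectors. So there is $g\in\Delta$ with $g\cdot(y'-y)>0$ throughout this set. Since $x$ is not optimal in (1), we have $g\ne\alpha$. Take $v=\alpha-g$. If $y'$ is an optimal payoff for $\alpha+tv$, then

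$$t\,g\cdot(y'-y)=(1+t)\,\alpha\cdot(y'-y)-(\alpha+tv)\cdot(y'-y)\le0.$$

Hence $h(y')\le h(y)$.

For B, let $C$ be the intersection of $\{G\ge c\}$ with a closed ball containing $Pf[X]$. Let $\Gamma$ be the compact set of pairs $(\alpha,z)$ such that $z\in C$ and $\alpha$ supports $z$. It projects onto the convex set $C$, and by the proof of Lemma 1 it projects onto $U$. Support is expressed by the inequality $\varphi(\alpha)-\alpha\cdot z\le s(z)$, so both projections have convex fibres.

The Vietoris–Begle theorem [12, Section 6.9] states that a continuous surjection of compact metric spaces with acyclic fibres induces an isomorphism in Čech cohomology. Apply it to both projections. ∎

**Corollary 1.1:** The function $t\mapsto\max\{H(\alpha):\alpha\in\Delta,\ \alpha_1=t\}$ is quasiconcave on $[0,1]$.

Its upper level sets are projections of connected sets. So one weight always admits Geoffrion's elimination rule, once the others have been optimized. For $p=3$ that inner optimization runs over an ordinary one-parameter family of sub-problems. Comparisons of isolated weights behave very differently.

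**Theorem 2:** Let $p\ge3$, and let $\alpha^1,\dots,\alpha^N$ be distinct weights. Let $\alpha^*$ be any other interior weight that lies on no line through two of them. There is a program with linear criteria and concave $h$ for which $H(\alpha^1)>\dots>H(\alpha^N)$ and $\alpha^*$ is the only maximizer of $H$.

**Proof:** The unit vectors $n_k=(\alpha^k-\alpha^*)/|\alpha^k-\alpha^*|$ are distinct. Let $Z$ be the convex hull of the unit ball of $V$ and the points $(1+k\tau)n_k$. For small $\tau>0$, the $k$th of these points is the only maximizer of $n_k\cdot z$ on $Z$. Take

$$X=\{z-(\alpha^*\cdot z)\mathbf 1:z\in Z\},\qquad f(x)=x,\qquad h(y)=\alpha^*\cdot y-c|Py|,$$

where $c=\min_i\alpha_i^*$, so that $h$ is increasing. Then $(P\alpha)$ maximizes $(\alpha-\alpha^*)\cdot z$ over $Z$, and the resulting utility is $-c|z|$. Hence $H(\alpha^k)=-c(1+k\tau)$ and $H(\alpha^*)=0$, while $H(\alpha)\le-c$ for all $\alpha\ne\alpha^*$. ∎

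### The case in which the frontier is curved

A *trial* at $\alpha$ consists of having $(P\alpha)$ solved. A search may ask which of two tried weights has the greater value of $H$, and it learns nothing else. By Theorem 2, it needs some further assumption to succeed. We use three, with constants $\kappa\ge1$ and $\sigma>0$.

**(C1)** $\varphi$ is differentiable on $\Delta$, and for some $M>0$ its gradient $T(\alpha)\in V$ satisfies

$$|T\alpha-T\beta|\le M|\alpha-\beta|,\qquad (T\alpha-T\beta)\cdot(\alpha-\beta)\ge (M/\kappa)\,|\alpha-\beta|^2 .$$

**(C2)** $h(y+t\mathbf 1)>h(y)$ for all $y$ and all $t>0$.

**(C3)** $H$ has a maximizer $\alpha^*$ whose components are all at least $\sigma$.

For example, (C1) holds for some $\kappa$ when $f_i(x)=-|x-c_i|^2$ and the $c_i$ are affinely independent points of $X$.

**Theorem 3:** Given $p,\kappa,\sigma$ and $0<\delta<1$, there is a deterministic search that, on every program satisfying (C1)–(C3), returns a weight within $\delta$ of $\alpha^*$. It uses at most

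$$C(p,\kappa,\sigma)\,\log^{p-1}(2/\delta)$$

trials, and fewer comparisons than trials.

We establish the geometric facts here, and complete the proof in the next section.

Rescale the payoffs so that $M=1$, adjusting $h$ so that $H$ is unchanged. By strong convexity, each $z$ has exactly one supporting weight $A(z)$. It is characterized by

$$(z-TA(z))\cdot(\beta-A(z))\le0\quad\text{for all }\beta\in\Delta.$$

Adding two such inequalities shows that $A$ is $\kappa$-Lipschitz. Also $A(T\beta)=\beta$, and an interior $\beta$ supports no point other than $T\beta$. For interior $\beta$, with $y(\beta)=Y(T\beta)$, we therefore have

$$H(\beta)=G(T\beta),\qquad \varphi(\alpha)-\alpha\cdot y(\beta)\ge\frac{|\alpha-\beta|^2}{2\kappa}\quad(\alpha\in\Delta).\tag{2}$$

**Lemma 2:** If $\beta$ is interior, $G(z)>H(\beta)$ and $0<t<1$, then $G((1-t)z+tT\beta)>H(\beta)$.

**Proof:** Put $y=(1-t)Y(z)+t\,y(\beta)$. Then $h(y)\ge H(\beta)$ and $s(y)\ge0$. The value in question is $h(y+s(y)\mathbf 1)$, so by (C2) it suffices to exclude $s(y)=0$.

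In that case some $\alpha$ supports both $z$ and $T\beta$. The latter forces $\alpha=\beta$. Lemma 1 then gives $G(z)\le H(\beta)$, a contradiction. ∎

An *$m$-plate* of radius $\rho$ and thickness $\epsilon$ is the closed $\epsilon$-neighborhood in $V$ of an $m$-dimensional disc of radius $\rho$. Its *center* and its *flat* are the center and the affine hull of the disc. A 0-plate is thus a ball of radius $\epsilon$.

A weight $\beta$ *matches* a plate if $G(z)\le H(\beta)$ at some point $z$ of the plate. Put $\theta=1/(8\kappa)$.

The next lemma is the basis of the search. A weight that matches all nearby plates of dimension $m+1$ is forced toward a plate of dimension $m$ that it fails to match, whatever the orientation of that plate.

**Lemma 3:** Let $m<d$, and let $Q$ be an $m$-plate with center $w_0$, flat $E$, radius $\rho$ and thickness $\epsilon$. Let $\alpha,\beta$ be interior weights with

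$$|\beta-\alpha|\le3\kappa r,\qquad \operatorname{dist}(T\alpha,E)\le r,\qquad |T\alpha-w_0|+7r\le\rho .$$

Suppose that $\beta$ does not match $Q$, but matches every $(m+1)$-plate of radius $\theta r$ and thickness $\epsilon/2$ centered within $2r$ of $T\alpha$. Then $\operatorname{dist}(T\beta,E)\le r/2$.

**Proof:** Suppose not. Let $w$ be the point of $E$ nearest to $T\alpha$. Then $|T\beta-w|\le4\kappa r$. The point $c=w+2\theta(T\beta-w)$ is therefore within $r$ of $w$, and within $2r$ of $T\alpha$.

Consider the disc of radius $\theta r$ about $c$ in the affine hull of $E$ and $T\beta$. Since $T\beta$ is more than $r/2$ from $E$, each point $u$ of this disc can be written

$$u=(1-t)q+tT\beta,\qquad q\in E,\quad |t-2\theta|<2\theta .$$

In particular $0<t<1/(2\kappa)\le1/2$, and

$$|q-w|\le2\big(|u-w|+t|T\beta-w|\big)\le2(r+\theta r+2r)\le7r.$$

So $q$ belongs to the disc of $Q$. It follows that every point within $\epsilon/2$ of $u$ has the form $(1-t)z+tT\beta$ with $z\in Q$. By Lemma 2, $G>H(\beta)$ at all these points. They make up an $(m+1)$-plate that $\beta$ was assumed to match, which is a contradiction. ∎

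**Lemma 4:** Let $0<r\le1$ and $\epsilon=r\delta^2/(24\kappa)$. If an interior weight $\beta$ matches every ball of radius $\epsilon$ centered within $r$ of $T\alpha^*$, then $|\beta-\alpha^*|\le\delta$.

**Proof:** Suppose that $|\beta-\alpha^*|>\delta$. Put $t=r/2$ and $y=(1-t)y(\alpha^*)+t\,y(\beta)$. Then $h(y)\ge H(\beta)$ and $|Py-T\alpha^*|\le t\sqrt2\le r$. By (2),

$$s(y)\ge\min_\alpha\frac{(1-t)|\alpha-\alpha^*|^2+t|\alpha-\beta|^2}{2\kappa}\ge\frac{t(1-t)\delta^2}{2\kappa}\ge3\epsilon .$$

For $e\in V$ with $|e|\le\epsilon$, we obtain

$$Y(Py+e)=y+e+s(y+e)\mathbf 1\ge y+\epsilon\mathbf 1.$$

By (C2), $\beta$ fails to match the ball about $Py$. ∎

### A lower bound

**Theorem 4:** Fix $p\ge2$, $\kappa>1$ and $0<\sigma\le1/(2p)$. There is $c>0$ such that, for all sufficiently small $\delta$, every deterministic search with the accuracy guarantee of Theorem 3 needs at least

$$c\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{p-1}$$

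trials in the worst case. This remains true if $h$ is required to be concave and each trial reveals the exact value of $H$.

We first run the search against an artificial function, and afterwards build a program that gives the same answers, in the manner of [9]. The artificial function forces one bisection to be repeated inside another. That idea occurs, in two dimensions, in the lower bound of [1] for monotone fixed points.

**Lemma 5:** Let $a^1,\dots,a^N$ and $v^1,\dots,v^N$ in $\mathbb R^d$ satisfy $|v^k-v^l|\le\tau|a^k-a^l|$ for all $k,l$. There is a differentiable function $\zeta$ with $\nabla\zeta(a^k)=v^k$ for all $k$, whose gradient is $C_dN^2\tau$-Lipschitz.

**Proof:** Take a minimum spanning tree of the points $a^k$. Choose numbers $c_k$ such that $c_l-c_k=\frac12(v^k+v^l)\cdot(a^l-a^k)$ on each edge. For any $k$ and $l$, the tree path between them has fewer than $N$ edges, none longer than $|a^l-a^k|$. Summing along this path gives

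$$|c_l-c_k-v^k\cdot(a^l-a^k)|\le K|a^l-a^k|^2,\qquad K=N^2\tau .$$

Whitney's extension theorem, in Glaeser's form [5], states that data satisfying these inequalities and $|v^k-v^l|\le K|a^k-a^l|$ are the values and gradients of a function on $\mathbb R^d$ with $C_dK$-Lipschitz gradient. ∎

Identify $V$ with $\mathbb R^d$ by orthonormal coordinates, and a weight $\alpha$ with $a=\alpha-\mathbf 1/p$. The weights then lie in the unit ball and include the ball of radius $1/p$. Below, $O$ and $o$ refer to $\delta\to0$ with $p$ fixed. Put

$$\ell=\ln(1/\delta),\qquad\eta=\ell^{-2d-2},\qquad\gamma=\ell^{-3d-4}.$$

Let $L$ be the largest integer with $\gamma^{(3d+1)L}>2\delta$. It is of order $\ell/\ln\ell$. Put also

$$n=dL,\quad q=\lfloor L/3\rfloor,\quad w_i=\gamma^{iL},\quad r_k=\gamma^{2dL+k},\quad \|u\|_i=\max_{l\le i}w_l|u_l|,$$

with $\|u\|_0=0$. Fix a deterministic search that makes at most $N$ trials, its answer being counted as one of them. Suppose that $N<q^d$, so that $N\le\ell^d$.

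Write $a_{>i}=(a_{i+1},\dots,a_d)$. For $1\le i\le d$ and $1\le k\le n$, place independent random values, uniform on $[-\eta,\eta]$, at the points of the lattice $r_k\mathbb Z^{d-i}$. Let $\xi_{ik}$ be their multilinear interpolant. For $i=d$ it is a single random number. Define $u_i=u_i(a)$ by

$$a_i=u_i+\sum_{k=1}^n(r_k-|u_i|)_+\,\xi_{ik}(a_{>i}).\tag{3}$$

The sum is $O(n\eta)$-Lipschitz in $(u_i,a_{>i})$. So for small $\delta$ the right side increases with $u_i$, and we have the following properties.

(a) The map $u(a)-a$ is $O(n\eta)$-Lipschitz. The coordinate $u_i$ depends only on $(a_i,\dots,a_d)$, and is 2-Lipschitz in the maximum norm.

(b) Whether $|u_i|\ge r_k$ is decided by $a_i$ and the values $\xi_{ij}(a_{>i})$ with $j<k$. If it holds, these also determine $u_i$. In particular, $|u_i|\ge r_1$ exactly when $|a_i|\ge r_1$, and then $u_i=a_i$.

(c) The map $u$ vanishes at a point $a^\circ$, found by solving (3) for $i=d,\dots,1$. Every coordinate of $a^\circ$ is less than $r_1$ in absolute value.

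With $B=\frac12+\frac1{4p}$, the artificial function is

$$H_0(a)=-\|u(a)\|_d-B\sum_i(a_i^2-r_1^2)_+ .$$

**Lemma 6:** For small $\delta$, the lattice values can be chosen so that, when the search is told the values of $H_0$, every trial has $\|u(a)\|_d\ge w_dr_L$.

**Proof:** Say that $a$ *reaches* $(i,k)$ if $\|u(a)\|_i<w_ir_k$. At each trial, go through the pairs $(i,k)$ in lexicographic order. Whenever the trial reaches $(i,k)$, expose the values of $\xi_{ik}$ at the corners of a lattice cell containing $a_{>i}$.

This can be done using exposed values only, and it determines $H_0(a)$. Indeed, suppose that $\|u\|_{i-1}$ is known. By (b), we can decide successively whether $(i,1),(i,2),\dots$ are reached. If all are, $u_i$ is known. If $(i,k)$ is the first that is not, there are two cases. Either $|u_i|\ge r_k$, and $u_i$ is known, or $w_i|u_i|<w_ir_k\le\|u\|_{i-1}$. In each case $\|u\|_i$ is known.

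Call a trial *fresh* at $(i,k)$ if it reaches $(i,k)$ and no earlier trial reaching $(i,k)$ is within $2r_k$ of it in the coordinates $a_{>i}$. Distances in this proof are in the maximum norm, and are zero when there are no such coordinates.

The corner values for a fresh trial have not been exposed before, and one of them has weight at least $2^{-d}$ in the interpolation. By (3), the event $|u_i|<r_{k+1}$ confines $(r_k-r_{k+1})\xi_{ik}(a_{>i})$ to a known interval of length at most $4r_{k+1}$. Its conditional probability is therefore $O(\gamma/\eta)$. There are at most $Ndn$ such occasions, and $Ndn\gamma/\eta=O(1/\ell)$. Hence the values can be fixed so that

$$r_{k+1}\le|u_i(a)|<r_k\quad\text{whenever the trial }a\text{ is fresh at }(i,k).\tag{4}$$

We now prove the following by induction on $i$:

*If $0\le k\le(d-i)L$ and a trial $a$ reaches $(i,k+L)$, then at least $q^i$ trials are within $r_{k+2}$ of $a$ in the coordinates $a_{>i}$.*

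Let $j$ be one of $k+3,k+6,\dots,k+3q$. The trial $a$ reaches $(i,j)$. Passing repeatedly to an earlier nearby tr, we arrive at a trial $a^j$ that is fresh at $(i,j)$ and within $2Nr_j$ of $a$ in the coordinates $a_{>i}$. By (4), these $q$ trials are distinct. Since $3N\gamma\le1$, this settles $i=1$.

For $i>1$, we have $w_ir_j=w_{i-1}r_{j+L}$, so $a^j$ reaches $(i-1,j+L)$. By induction, $q^{i-1}$ trials are within $r_{j+2}$ of $a^j$ in the coordinates $i,\dots,d$. By (a) and (4), they satisfy $r_{j+1}/2\le|u_i|\le2r_j$. The families belonging to different $j$ are therefore disjoint. All their members are within $2Nr_j+r_{j+2}\le r_{k+2}$ of $a$ in the coordinates $a_{>i}$. This completes the induction.

Take $i=d$ and $k=0$. Since $N<q^d$, no trial reaches $(d,L)$. ∎

**Proof of Theorem 4:** Fix the values given by Lemma 6. By (a), every trial, including the answer, is at distance at least $w_dr_L/2>\delta$ from $a^\circ$. It remains to construct a program satisfying (C1)–(C3) whose only best weight is $a^\circ$, and for which $H=H_0$ at all the trials.

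Put $b(u)=\sum_i\min(u_i^2,r_1^2)$. For $0<|u|\le2$, let $t(u)\in[0,1]$ be the root of

$$\Psi(t,u)=t\|u\|_d+B(2t-t^2)|u|^2-B\,b(u).$$

Put $t(0)=0$ and $R(u)=(1-t(u))u$. By (b),

$$H_0(a)=-\|R(u(a))\|_d-B\,|R(u(a))|^2 .\tag{5}$$

The function $\Psi$ increases in $t$ at a rate of at least $\|u\|_d\ge w_d|u|/\sqrt d$. Since $b(u)\le\sqrt d\,r_1|u|$, it follows that $t(u)=O(r_1/w_d)$. For $t$ of this size, $\Psi$ is $O(r_1/w_d)$-Lipschitz in $u$. Consequently

$$|u|\,|t(u)-t(u')|=O(r_1/w_d^2)\,|u-u'|=O(\gamma)\,|u-u'|.$$

So $R(u)-u$ is $O(\gamma)$-Lipschitz, and $R(u(a))-a$ is $O(n\eta+\gamma)$-Lipschitz on the weights.

Apply Lemma 5 to this last map, at the trials and at $a^\circ$, and put $\varphi(a)=|a|^2/2+\zeta(a)$. Then $\nabla\varphi(a)=R(u(a))$ at these points. The gradient of $\zeta$ has Lipschitz constant $O(N^2(n\eta+\gamma))=O(1/\ell)$. Since $\nabla\zeta(a^\circ)=-a^\circ$, this gradient is also $o(1)$ on the unit ball.

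Let $\varphi^*$ be the convex conjugate of $\varphi$ on $V$. For each weight $a$, put

$$z_a=\nabla\varphi(a),\qquad y_a=z_a-\varphi^*(z_a)\mathbf 1.$$

Let $X$ be the convex hull of the $y_a$, and let $f(x)=x$. The weight $a$ assigns to $y_{a'}$ the value $\varphi(a')+\nabla\varphi(a')\cdot(a-a')$. By strict convexity, its sub-problem has the unique solution $y_a$ and the optimal value $\varphi(a)$. Thus (C1) holds for small $\delta$.

The function

$$K(z)=\varphi^*(z)-B|z|^2-\|z\|_d$$

is concave, because $\nabla\varphi^*$ has Lipschitz constant $1+o(1)<2B$. Choose a supergradient $g_a$ of $K$ at each $z_a$. It differs from $a-2Bz_a$ by at most $w_1$, so $|g_a|\le1/(2p)+o(1)\le1/p$. Define

$$h(y)=\frac{\mathbf 1\cdot y}{p}+\inf_a\,\big[K(z_a)+g_a\cdot(Py-z_a)\big].$$

This is an infimum of affine functions whose gradients lie in $\Delta$. It is therefore concave and increasing, and it satisfies (C2). Moreover

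$$H(a)=h(y_a)=-\varphi^*(z_a)+K(z_a)=-\|z_a\|_d-B|z_a|^2 .$$

By (5), $H$ agrees with $H_0$ at every trial. Its only maximizer is $a^\circ$, which satisfies (C3) for small $\delta$. The search runs exactly as before on this program, and misses $a^\circ$ by more than $\delta$. So $N\ge q^d$ is necessary. ∎

## ALGORITHMS

An *$r$-net* of a set is a finite subset that comes within $r$ of each of its points. A subset of a $d$-dimensional ball of radius $\rho$ has one with at most $(1+2\rho/r)^d$ points, and we always use nets of this size. Balls of weights are taken in the affine hull of $\Delta$.

The first algorithm is a recursive routine $S_m(\alpha,r,\epsilon)$, defined for $m=d,d-1,\dots,0$.

**Algorithm 1**

Step 1. If $m=d$, try each point of a $\theta r$-net of the ball of radius $2\kappa r$ about $\alpha$, and go to step 4.

Step 2. If $m<d$, put $r_j=2^{-j}\theta r/(14\kappa)$ for $j\ge0$. Take an $r_0$-net of the same ball.

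Step 3. For each point $\alpha^0$ of this net, try $\alpha^0$. Then compute $\alpha^{j+1}=S_{m+1}(\alpha^j,r_j,\epsilon/2)$ for $j=0,1,\dots$, as long as $r_j>\epsilon$.

Step 4. Return the best weight tried during this call.

**Lemma 7:** Assume (C1) and (C2), and let the closed ball of radius $3\kappa r$ about $\alpha$ consist of interior weights. Then:

A. All trials of $S_m(\alpha,r,\epsilon)$ lie in this ball.

B. There are at most $C(p,\kappa)\,(1+\log_+(r/\epsilon))^{d-m}$ of them.

C. The weight returned matches every $m$-plate of radius $\theta r$ and thickness $\epsilon$ centered within $2r$ of $T\alpha$.

**Proof:** We use downward induction on $m$. Parts A and B are clear for $m=d$. For $m<d$, the balls belonging to the calls in step 3 lie within

$$2\kappa r+3\kappa\sum_jr_j\le3\kappa r$$

of $\alpha$. So the induction hypothesis applies to these calls, and A follows. The net has a size bounded in terms of $p$ and $\kappa$. Each of its points gives rise to $O(1+\log_+(r/\epsilon))$ calls, and $r_j/(\epsilon/2)\le r/\epsilon$. This proves B.

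For C, let $Q$ be such a plate, with center $w_0$ and flat $E$. The weight $A(w_0)$ is within $2\kappa r$ of $\alpha$. It is thus interior, and $TA(w_0)=w_0$. If $m=d$, some point $\beta$ of the net has $|T\beta-w_0|\le\theta r$. Then $T\beta\in Q$, so $\beta$ matches $Q$, and so does the weight returned.

Let $m<d$, and suppose that the weight returned does not match $Q$. Then no weight tried does. Choose $\alpha^0$ in the net with $|T\alpha^0-w_0|\le r_0$. Along the sequence that starts there, part A gives $|T\alpha^j-w_0|\le7\kappa r_0$. Hence

$$|T\alpha^j-w_0|+7r_j\le14\kappa r_0=\theta r .$$

Lemma 3 and the induction hypothesis now give, successively, $\operatorname{dist}(T\alpha^j,E)\le r_j$ for every $j$. For the last index, $r_j\le\epsilon$. Then $T\alpha^j\in Q$, so $\alpha^j$ matches $Q$, a contradiction. ∎

**Algorithm 2**

Step 1. Put $r=\sigma/(4\kappa)$ and $\epsilon=r\delta^2/(24\kappa)$. Take an $r$-net of the set of weights whose components are all at least $\sigma$.

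Step 2. Run $S_0(\alpha,r,\epsilon)$ from each point $\alpha$ of the net, and return the best result.

**Proof of Theorem 3:** Since $3\kappa r<\sigma$, Lemma 7 applies to every call. One point of the net is within $r$ of $\alpha^*$. Its call returns a weight that matches every ball of radius $\epsilon$ centered within $r$ of $T\alpha^*$. The final result is at least as good, so Lemma 4 places it within $\delta$ of $\alpha^*$.

Lemma 7B, with $m=0$, bounds the number of trials. Each call selects the best of its own trials and the results of its sub-calls. The comparisons therefore form a knockout tournament, and are fewer than the trials. ∎

*Remark:* The constant is large, since each of the $p$ levels of recursion uses a net whose size is exponential in $p$. The bounds of Theorems 3 and 4 also differ by a factor of order $(\log\log(1/\delta))^{p-1}$. We have not closed this gap, nor removed (C3).

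## EXTENSIONS

The search need not be told $\kappa$, $\sigma$ or $\delta$. For each integer $k\ge p$, form the sequence of runs of Algorithm 2 with $\kappa=k$, $\sigma=1/k$ and $\delta=\exp(-2^j)$, $j=1,2,\dots$. Interleave these sequences, giving each a fixed positive share of the trials, and retain the best weight found. A program satisfying (C1)–(C3) does so for one of these $k$. After $N$ trials, with $N$ large, that sequence has completed a run with $2^j\ge cN^{1/(p-1)}$. Lemma 4 applies also to any interior weight at least as good as the result of that run. This proves

**Theorem 3A:** For each $p$ there is a single deterministic search by comparisons with the following property. On every program satisfying (C1)–(C3) for some $\kappa$ and $\sigma$, and for all large $N$, its best weight after $N$ trials is within $\exp(-cN^{1/(p-1)})$ of $\alpha^*$. Here $c>0$ depends only on $p$, $\kappa$ and $\sigma$.

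Second, Lemmas 3 and 7 make no use of the fact that $T$ is a gradient. They need only the Lipschitz bounds on $T$ and its inverse, the identity $H=G\circ T$, and the conclusion of Lemma 2. That conclusion holds for every concave $G$. Applying Lemma 7C to the ball about a maximizer of $G$ gives

**Theorem 3B:** Let $H=G\circ T$ on $\mathbb R^d$, where $G$ is concave and 1-Lipschitz, and $T$ is a 1-Lipschitz bijection of $\mathbb R^d$ with $\kappa$-Lipschitz inverse. Suppose that $H$ has a maximizer within $r$ of $\alpha$. Then $S_0(\alpha,r,\epsilon)$ returns a point whose value is within $\epsilon$ of the maximum. It uses $O((1+\log_+(r/\epsilon))^d)$ comparisons, with a constant depending only on $d$ and $\kappa$.

Neither $G$ nor $T$ need be known. For unconstrained problems in fixed dimension with exact comparisons, this replaces the polynomial dependence on $1/\epsilon$ of the methods in [2] by a polylogarithmic one.
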